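\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{mathpazo}

\newtheorem{prp}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\ip}{\textrm{(IP)}}
\newcommand{\sn}{\textrm{(SN)}}
\newcommand{\st}{\textrm{s.t.}}

\title{Fixed-charge transportation problems beyond trees:\\ complexity and strength of the single-node bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angulo and Van Vyve showed that a unary expansion of the flows, followed by convexification at each node, is exact for fixed-charge transportation on trees. We study the resulting lower bound on arbitrary graphs with nonnegative fixed costs. With capacity inequalities and data in binary, computing the bound within additive error $1$ is PSPACE-complete, even on complete bipartite graphs, although the integer program that it relaxes is in NP. If fixed costs are paid per batch, comparing the bound with a given number is EXPTIME-complete. The bound is also provably strong. If the $n$ nodes fall into $t$ types of interchangeable nodes, the additive gap is $O(t\log n)$ times the largest fixed cost, whatever the capacities and unit costs. Without the unary expansion, the gap can be linear in $n$ already for $t=2$.
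\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph with $n\geq 2$ nodes, whose edges we call arcs. Node $i$ has a positive integer capacity $b_i$. We set $B:=\max_i b_i$, and $a_e:=\min\{b_i,b_j\}$ for $e=(i,j)$. Arc $e$ has a rational unit cost $p_e$ of either sign and a rational fixed cost $q_e\geq 0$. The fixed-charge transportation problem on $G$ is
\begin{eqnarray}
\nonumber \ip&\min& p^\top x+q^\top y\\
\label{cap}&\st& \sum_{e\ni i}x_e\leq b_i\quad i\in V\\
\nonumber && 0\leq x_e\leq a_ey_e,\quad y_e\in\{0,1\}\quad e\in E.
\end{eqnarray}
In the classical case, $G$ is a complete bipartite graph on suppliers and customers. We allow (\ref{cap}) to be imposed with equality on a subset $V^=$ of the nodes. We assume that $\ip$ is feasible and write $\OPT$ for its value.

A \emph{flow} is a vector $x\geq 0$ that satisfies the node constraints. Its cost is $\sum_e c_e(x_e)$, where $c_e(0):=0$ and $c_e(l):=p_el+q_e$ for $l>0$. The left-hand side of (\ref{cap}) is the \emph{load} of $i$, and $i$ is \emph{saturated} if its load is $b_i$. We put $\bar q:=\max_e q_e$ and $W:=\max\{\bar q,\,B\max_e|p_e|\}$. Logarithms are to base $2$ unless indicated.

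Angulo and Van Vyve \cite{AV} add a binary variable $z_{el}$ for the event $x_e=l$, and then convexify the constraints of each node separately in the enlarged space. Let $X_i$ be the set of integer vectors $(\xi_e)_{e\ni i}$ with $0\leq\xi_e\leq a_e$ that satisfy the constraint of node $i$. Their relaxation has the same value as
\begin{eqnarray*}
\sn&\min&\sum_{e\in E}\sum_{l=0}^{a_e}c_e(l)z_{el}\\
&\st&\sum_{\xi\in X_i:\ \xi_e=l}\lambda_{i\xi}=z_{el}\quad i\in V,\ e\ni i,\ 0\leq l\leq a_e\\
&&\sum_{\xi\in X_i}\lambda_{i\xi}=1\quad i\in V\\
&&\lambda\geq 0.
\end{eqnarray*}
We call this value the \emph{single-node bound} and denote it by $\LB$. It is shown in \cite{AV} that the relaxation can be written in pseudo-polynomial size and is exact on trees. On complete bipartite graphs, the evidence given there for the unary expansion is computational. This leaves two questions about general graphs: how hard is $\LB$ to compute, and how close is it to $\OPT$?

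Formulations based on flow patterns at the nodes are used in \cite{RBM,MR}. Dash, G\"unl\"uk and Hildebrand \cite{DGH} compare expansions of integer variables through their split closures, and Angulo and Dey \cite{AD} combine nonlinear encodings with column-and-row generation. Approximation algorithms for fixed-charge transportation appear in \cite{CLL}. For the related demand matching problem, Goemans and Pan \cite{GP} round the intersection of the single-node hulls within a constant factor. Our gap bounds are additive, like those for cutting stock and bin packing \cite{FL,KK}. The closest analogue of our hardness results that we know is the EXPTIME-completeness of strong $k$-consistency in constraint satisfaction when $k$ is part of the input \cite{KP}. In $\sn$, only one node is convexified at a time.

Both questions are addressed through one rounding argument for forests, given in Section~\ref{covers}. In Section~\ref{complexity} we take $V^==\emptyset$ and data in binary. We show that approximating $\LB$ within additive error $1$ is PSPACE-complete, so the relaxation is harder than $\ip$ itself unless $\mathrm{NP}=\mathrm{PSPACE}$. With fixed costs paid per batch, exact comparison of $\LB$ with a number is EXPTIME-complete. In Section~\ref{gaps} we prove that $\OPT-\LB\leq 15\,t\,\bar q\log n$ if the nodes fall into $t$ types. We deduce sublinear gaps for geometric instances with capacity inequalities and suitably scaled Lipschitz costs, and in expectation for the random instances of \cite{AV} when $B=o(\sqrt n)$.

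\section{Extended Formulations and Forests}\label{covers}

A \emph{$K$-cover} of $G$ has $K$ copies of each node and, for each arc $(i,j)$, a perfect matching between the copies of $i$ and those of $j$. Copies inherit their constraints and costs. The next proposition combines the interpretation of local relaxations by covers, due to Vontobel and Koetter \cite{VK}, with the optimality of extreme flows \cite{HD}.

\begin{prp}\label{cover}
Every flow on a $K$-cover costs at least $K\cdot\LB$. In particular, $\LB\leq\OPT$. For arbitrarily large $K$, some $K$-cover has an integer flow of cost $K\cdot\LB$ whose support is a forest.
\end{prp}
\begin{proof}
Given an integer flow on a $K$-cover, let $\lambda_{i\xi}$ be the fraction of copies of $i$ whose arcs carry the vector $\xi$. This is feasible for $\sn$, with $1/K$ times the cost. Conversely, take a rational optimal $\lambda$ and any common denominator $K$. Give the vector $\xi$ to $K\lambda_{i\xi}$ copies of $i$. For each $e=(i,j)$ and each $l$, exactly $Kz_{el}$ copies of $i$ and as many copies of $j$ have $\xi_e=l$. Matching them yields a $K$-cover with an integer flow of cost $K\cdot\LB$. So far we have used no property of the functions $c_e$.

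Now take any flow on a $K$-cover. Replace each node $v$ by two nodes $v',v''$, and each arc $(v,w)$ by $(v',w'')$ and $(v'',w')$. We obtain a bipartite $2K$-cover with a flow of twice the cost. Among the flows supported on the same arcs, choose an extreme one that minimizes $p^\top x$. It is integer by total unimodularity, and it costs no more because $q\geq 0$. Its support has no cycle, since along an even cycle the flow could be perturbed in both directions. Together with the first paragraph, this proves both claims.
\end{proof}

This forest may be enormous, and its trees may contain many copies of the same node. We now extract a part of prescribed size while breaking few nodes.

A \emph{marked forest} is a forest with a positive number (its flow) on each arc, a set of marked nodes, and a map $\varphi$ from its nodes to $V$. We say that $v$ lies \emph{over} $\varphi(v)$, and we require the following.
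\begin{itemize}
\item The neighbors of $v$ lie over distinct neighbors of $\varphi(v)$.
\item The load of $v$ is at most $b_{\varphi(v)}$.
\item If $v$ is unmarked, its arcs have integer flows, and $v$ is saturated whenever $\varphi(v)\in V^=$.
\end{itemize}
Costs are inherited from $G$. The \emph{share} of $v$ is $1$ if $v$ is unmarked, and its load divided by $b_{\varphi(v)}$ if $v$ is marked.

\begin{prp}\label{select}
Let $V_1,\ldots,V_t$ be a partition of $V$ into sets that are each contained in $V^=$ or disjoint from it. Let $k$ be a positive integer and let $\gamma\geq\bar q$. There is a marked forest with the following properties.
\begin{enumerate}
\item[(i)] The total share of the nodes over $V_h$ is at most $k|V_h|$, with equality if $V_h\subseteq V^=$.
\item[(ii)] Its cost plus $\gamma$ times its number of marked nodes is at most $k\cdot\LB+15\gamma t\log(kn)$.
\end{enumerate}
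\end{prp}
\begin{proof}
A tree with $m\geq 2$ arcs is the union of two subtrees that have exactly one node in common and between $m/3$ and $2m/3$ arcs each. Indeed, every branch at a centroid has at most $\lfloor(m+1)/2\rfloor\leq 2m/3$ arcs. Either one branch has at least $m/3$ arcs, or we collect branches until their total first reaches $m/3$. To \emph{split} a tree is to replace it by disjoint copies of these two subtrees and to mark the common node in both.

We maintain a collection of marked trees with weights in $[0,1]$. Let $s_h$ be the weighted total share over $V_h$. Let $\Phi$ be the weighted sum, over the trees, of the cost plus $\gamma$ times the number of marked nodes. When a tree of weight $w$ is split, both parts receive weight $w$. This raises $\Phi$ by at most $2\gamma w$. It does not increase any $s_h$. It leaves $s_h$ unchanged if $V_h\subseteq V^=$, because an unmarked node over $V^=$ is saturated.

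Take the forest of Proposition~\ref{cover} with $K\geq k$, discard its isolated nodes, and give each tree weight $k/K$. No node over $V^=$ is isolated. Hence the numbers $s_h$ satisfy the conditions in (i), and $\Phi=k\cdot\LB$.

First, split trees with more than $kn$ arcs until there are none. Every tree produced has more than $kn/3$ arcs, and the forest has fewer than $Kn$ arcs. There are thus fewer than $3K/k$ splits, and $\Phi$ rises by at most $6\gamma$.

Call a tree \emph{fractional} if its weight is neither $0$ nor $1$. To \emph{reweight} is to minimize $\Phi$ over the weights of the fractional trees, keeping them in $[0,1]$ and keeping $s_1,\ldots,s_t$ fixed. We take an extreme optimal solution, so at most $t$ trees remain fractional.

Next, perform $r:=\lceil\log_{3/2}(kn)\rceil$ rounds. In each round, reweight and then split once every fractional tree that has at least two arcs. A round raises $\Phi$ by at most $2\gamma t$. After $j$ rounds, a fractional tree has at most $\max\{1,(2/3)^jkn\}$ arcs. After the last round and one more reweighting, at most $t$ fractional trees remain, and each is a single arc.

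Finally, for each such arc, multiply its flow by its weight, mark both ends, and set its weight to $1$. This raises $\Phi$ by at most $3\gamma$ per arc. As with a split, no $s_h$ increases, and $s_h$ is unchanged if $V_h\subseteq V^=$.

The trees of weight $1$ now form a marked forest that satisfies (i). The total increase of $\Phi$ is at most $(6+2tr+3t)\gamma\leq 15\gamma t\log(kn)$.
\end{proof}

\section{Complexity Results}\label{complexity}

Throughout this section, $V^==\emptyset$ and all numbers are written in binary.

\subsection{Polynomial space}

Formulation $\sn$ has exponentially many rows and columns, so linear programming gives only an exponential-time algorithm. Proposition~\ref{select} lets us avoid storing it.

\begin{prp}\label{space}
Given an instance and a rational $\varepsilon>0$, a number within $\varepsilon$ of $\LB$ can be computed in polynomial space.
\end{prp}
\begin{proof}
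Let $L_k$ be the least cost of a marked forest that has no marked node and at most $k$ nodes over each $i\in V$. Each node over $i$ defines a vector of $X_i$, with zeros on the missing arcs. Give these vectors weight $1/k$ each, and give the remaining weight to the zero vector. The two ends of each arc agree on the weight of every positive flow value, and therefore also on that of zero. Hence $L_k\geq k\cdot\LB$.

Apply Proposition~\ref{select} to the partition into singletons, with $\gamma=W$. Deleting a marked node and its arcs raises the cost by at most $W$. Thus
$$\LB\leq\frac{L_k}{k}\leq\LB+\frac{15Wn\log(kn)}{k}.$$
Since $\log(kn)\leq 2\sqrt{kn}$, the last term is at most $\varepsilon$ for $k=1+\lceil n(30Wn/\varepsilon)^2\rceil$. This number has polynomially many bits.

To test whether $L_k$ is at most a given number, guess the forest one node at a time, each node being a new root or a child of a stored node. We keep the accumulated cost and the number of nodes created over each $i$. For a stored node we keep its image, its load, and the images of its neighbors. These data suffice to check all requirements.

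Any forest can be generated depth-first, visiting the child with the largest subtree last and forgetting a node once all its children have been created. An ancestor then remains stored only while we are in a subtree of at most half its size. So at most $\log(kn)+2$ nodes are stored at a time, and the test runs in nondeterministic polynomial space. Savitch's theorem \cite{Sav} and binary search give $L_k$ in polynomial space.
\end{proof}

\subsection{Counter systems}

For the lower bounds we also consider \emph{batch costs} $c_e(l)=p_el+q_e\lceil l/C_e\rceil$, where $C_e$ is a positive integer, such as the capacity of a truck. The choice $C_e=a_e$ gives the ordinary fixed cost. The constraints of $\sn$ stay the same.

A \emph{counter system} has a finite set of states, an integer bound $R\geq 1$, a positive modulus $C_s$ dividing $R$ for each state $s$, and a finite set of rules. A rule $\tau$ has at most one input state, a list of at most two output states, and an integer $\delta_\tau$. Exactly one rule, the \emph{start rule}, has no input. It has one output and $\delta_\tau=0$.

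An \emph{application} of $\tau$ gives each of its input and output states $s$ a value in $[0,R]$ that is a multiple of $C_s$. The output values must sum to the input value plus $\delta_\tau$, where a missing input counts as $0$. A \emph{run} is a finite rooted tree of applications. Its root applies the start rule, and each application has one child for each output, which takes that state and value as its input. We discard rules with $\delta_\tau\notin[-R,2R]$, since they have no application.

From a counter system we build the following bipartite instance.
\begin{itemize}
\item Each state $s$ is a node of capacity $49R$.
\item For each rule $\tau$ and each of its outputs $s$, an \emph{entry link} is a node of capacity $20R$ adjacent to $\tau$ and $s$. If $\tau$ has input $s$, an \emph{exit link} is a node of capacity $30R$ adjacent to $\tau$ and $s$.
\item Each rule $\tau$ is a node whose capacity $b_\tau$ is the sum of the capacities of its links.
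\item Each state has a pendant leaf of capacity $49R$. Each rule $\tau$ has a pendant leaf of capacity $b_\tau-\sigma_\tau$, where $\sigma_\tau:=0$ for the start rule and $\sigma_\tau:=R+\delta_\tau\in[0,3R]$ otherwise.
\end{itemize}
Let $U$ be the set of states, rules and links, and let $E_0$ be the set of leaf arcs. Let $E_s$ be the set of arcs that join an entry link of $s$ to its rule. For a flow $x$, define
$$D(x):=\sum_{i\in U}\Big(b_i-\sum_{e\ni i}x_e\Big)+\sum_{e\in E_0:\ x_e>0}(a_e-x_e)+\sum_s\sum_{e\in E_s}\big(C_s\lceil x_e/C_s\rceil-x_e\big),$$
where the last sum runs over the states with $C_s>1$. Put $\beta:=-8\sum_{i\in U}b_i$. We choose the arc costs so that $x$ costs
\begin{equation}\label{cost}
\beta+8D(x)-m(x),
\end{equation}
where $m(x)$ is $1$ if the leaf arc of the start rule has positive flow, and $0$ otherwise.

Explicitly, an arc of $E_s$ with $C_s>1$ costs $-24l+8C_s\lceil l/C_s\rceil$. Every other arc has $p_e=-16$ and an ordinary fixed cost. That cost is $8a_e-1$ on the leaf arc of the start rule, $8a_e$ on the other leaf arcs, and $0$ elsewhere.

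In the \emph{idle flow}, each state saturates its leaf, each rule saturates its links, and all other arcs are empty. It has $D=0$ and cost $\beta$.

\begin{prp}\label{simulate}
The instance above has the following properties.
\begin{enumerate}
\item[(a)] If some run uses each state and each rule at most $K$ times, then $\LB\leq\beta-1/K$.
\item[(b)] If there is no run, then $\LB=\beta$.
\item[(c)] If every run visits some state twice, then every integer flow on $G$ costs at least $\beta$.
\end{enumerate}
\end{prp}
\begin{proof}
For (a), we turn each application into vectors at its rule and its links. The rule saturates its leaf, sends $c$ to the entry link of an output of value $c$, and sends $R-c$ to the exit link of an input of value $c$. The flows to the links sum to $\sigma_\tau$, so the rule is saturated. Each link exchanges the rest of its capacity with its state. A visit to a state with value $c$ thus gives a vector with $20R-c$ on one entry link, $29R+c$ on one exit link, and zeros elsewhere. This saturates the state.

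Give these vectors weight $1/K$ each, and put the remaining weight of each node of $U$ on its idle vector. Leaves copy the distribution of their arc. On every arc, the occurrences of each non-idle flow value correspond one to one at the two ends, so we have a solution of $\sn$. All terms of $D$ vanish, and the leaf arc of the start rule is used with weight $1/K$. The cost is $\beta-1/K$.

For (b) and (c), consider an integer flow on a $K$-cover. By (\ref{cost}) it costs $K\beta+8D-m$, where $D$ and $m$ are now summed over all copies. Call a nonzero term of $D$ a \emph{defect}. There are at most $D$ defects.

A copy of a rule is \emph{sound} if there is no defect at it, at its links, or on its arcs. A copy of a state is \emph{sound} if there is no defect at it or on its leaf arc, and every rule copy that shares a link with it is sound. A link copy is adjacent to one rule copy, and a rule has at most three links. So at most $D$ rule copies and at most $3D$ state copies are unsound.

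The leaf of a sound rule copy is empty or saturated. If it is empty, the rule saturates its links, which then exchange nothing with their states. If it is saturated, we call the copy \emph{active}. Its flows to its links then sum to $\sigma_\tau\leq 3R$. Each of its entry links therefore exchanges between $17R$ and $20R$ with its state, and its exit link between $27R$ and $30R$.

Call a sound state copy \emph{active} if it exchanges flow with some link. Its leaf is then empty. If it uses $j$ entry links and $h$ exit links, we have
$$17j+27h\leq 49\leq 20j+30h,$$
which forces $j=h=1$. The rule copies behind these two links are active. Let $c$ and $c'$ be their flows to the entry link and to the exit link. From $(20R-c)+(30R-c')=49R$ we get $c'=R-c$, and so $0\leq c\leq R$. Moreover, $c$ is a multiple of $C_s$. Thus $c$ is a legal output value of the first rule and the input value of the second.

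Draw an arrow from each active rule copy through each of its entry links to a state copy. Draw an arrow from each active state copy through its used exit link to a rule copy. A sound copy receives at most one arrow, and a copy of the start rule receives none. An unsound state copy receives at most two, since each arrow accounts for at least $17R$ of its load. Unsound copies send no arrows.

It follows that the sound copies reachable from distinct active start copies form disjoint finite trees. If no arrow leads from such a tree to an unsound state copy, the tree is a run. If none of the trees is a run, each of the $m$ used start copies is unsound or accounts for its own arrow into an unsound state copy. In that case $m\leq D+2\cdot 3D$, and the flow costs at least $K\beta$.

By the first paragraph of the proof of Proposition~\ref{cover}, which applies to batch costs too, $K\cdot\LB$ is the cost of an integer flow on some $K$-cover. Together with the idle flow, this gives (b). For $K=1$, a run obtained as above visits each state at most once, which gives (c).
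\end{proof}

\subsection{Hardness}

A counter system can test that a value is at most $g\in[0,R]$ by adding $R-g$ and subtracting it again, using new states of modulus $1$. It can test that a value is at least $g$ by subtracting $g$ and adding it again.

\begin{prp}\label{pspace}
With ordinary fixed costs, it is PSPACE-hard to distinguish $\LB=\OPT$ from $\LB\leq\OPT-3$. This holds even if $G$ is complete bipartite, all unit costs are equal, and $\OPT$ is given. Hence computing $\LB$ within additive error $1$ is PSPACE-complete.
\end{prp}
\begin{proof}
A bounded one-counter automaton has a counter confined to $[0,R]$. Its transitions add integers to the counter and may test that it lies in an interval. Fearnley and Jurdzi\'nski \cite{FJ} proved that, with numbers in binary, it is PSPACE-complete to decide whether a given configuration $(s_1,c_1)$ is reachable from the initial configuration $(s_0,0)$.

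Write the transitions as rules with one input and one output, with all moduli equal to $1$. Add a rule with input $s_1$, no output and $\delta=-c_1$. Let the start rule lead to a new state $s'$, with a loop at $s'$ that adds $1$ and a rule from $s'$ to $s_0$ that subtracts $R$. A run exists if and only if $(s_1,c_1)$ is reachable.

Every run visits $s'$ at least twice. As the graph is bipartite, $\OPT$ is attained by an integer flow, so Proposition~\ref{simulate}(c) gives $\OPT=\beta$. If there is no run, then $\LB=\beta$. Otherwise, a shortest run repeats no pair of a state and a value. It therefore uses each state and each rule at most $R+1$ times, and $\LB\leq\beta-1/(R+1)$.

Complete the bipartite graph with arcs that have $p_e=-16$ and $q_e=16B$. Such arcs never have negative cost, and emptying them preserves feasibility in both $\ip$ and $\sn$. So $\OPT$ and $\LB$ are unchanged. Finally, multiply all costs by $3(R+1)$. The matching upper bound is Proposition~\ref{space}.
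\end{proof}

Consequently, unless $\mathrm{NP}=\mathrm{PSPACE}$, one cannot construct in polynomial time a mixed-integer linear program whose value is always within $1$ of $\LB$. With batch costs we obtain a lower bound that needs no complexity assumption. The plan of simulating countdown games by copying a counter is taken from Mazowiecki and Pilipczuk \cite{MP}.

\begin{prp}\label{exp}
With batch costs, deciding whether $\LB$ is smaller than a given number is EXPTIME-complete, even on bipartite graphs. In particular, this problem has no polynomial-time algorithm.
\end{prp}
\begin{proof}
The problem is in EXPTIME because $\sn$ is a linear program of exponential size.

A countdown game has finitely many states and transitions $(s,d,s')$, where $d$ is a positive integer in binary. A position $(s,c)$ is winning if $c=0$, or if there is some $d\leq c$ such that $s$ has a transition labelled $d$ and $(s',c-d)$ is winning for every transition $(s,d,s')$. Deciding whether a given position $(s_0,c_0)$ is winning is EXPTIME-complete \cite{JSL}.

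Let $N:=c_0+2$ and $R:=N^3$. We first build a gadget that takes a value $c\leq c_0$ and can be completed only by producing two outputs of value $c$. All moduli are $1$ unless stated otherwise.

The first state of the gadget has a loop that adds $N^2+N-1$. It also has a rule with $\delta=0$ and two outputs, of moduli $N$ and $N^2$. If the loop is taken $j$ times, the bound $R$ gives $j<N$, and divisibility by $N$ gives $j=c$. The two outputs thus sum to $cN+cN^2$. We test that the first is at most $N^2-1$, which forces them to be $cN$ and $cN^2$.

For $h=1,2$, the value $cN^h$ then passes to a state with a loop that adds $1-N^h$, followed by a test that the value is at most $N-1$. After $j$ turns the value is $(c-j)N^h+j$. This would be negative for $j=c+1$, and it is at least $N$ for $j<c$. So $j=c$ and the output is $c$. These forced choices keep all values in $[0,R]$, so the gadget can always be completed.

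Now let the start rule be followed by a rule that adds $c_0$ and leads to $s_0$. Give each game state a rule with no output and $\delta=0$. For each state $s$ and each label $d$ at $s$, add a rule that subtracts $d$, followed by copying gadgets that pass the result to all $s'$ with a transition $(s,d,s')$. By induction on $c$, an output $(s,c)$ with $c\leq c_0$ can be completed to a finite tree if and only if $(s,c)$ is winning. By Proposition~\ref{simulate}, $\LB<\beta$ if and only if $(s_0,c_0)$ is winning. The last claim follows from $\mathrm{P}\neq\mathrm{EXPTIME}$.
\end{proof}

Both reductions need large capacities, since $\LB$ is computable in pseudo-polynomial time. For ordinary fixed costs, exact comparison of $\LB$ with a number is PSPACE-hard and in EXPTIME. We do not know whether it is in PSPACE.

\section{Integrality Gaps}\label{gaps}

We return to ordinary fixed costs and allow equality constraints unless stated otherwise.

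\subsection{Few types of nodes}

Two nodes $i$ and $i'$ are in the same \emph{cost class} if they have the same neighbors, with $p_{ij}=p_{i'j}$ and $q_{ij}=q_{i'j}$ for every neighbor $j$. They have the same \emph{type} if, in addition, $b_i=b_{i'}$ and both or neither belong to $V^=$.

Even after nodes of the same type are aggregated, the number of rows of $\sn$ grows with $B$. Rounding a basic solution directly would therefore give an error that depends on $B$. The following bound does not.

\begin{prp}\label{types}
If the nodes fall into $t$ types, then $\OPT-\LB\leq 15\,t\,\bar q\log n$.
\end{prp}
\begin{proof}
Apply Proposition~\ref{select} to the partition into types, with $k=1$ and $\gamma=\bar q$. Fix a type $V_h$, of capacity $b$. By (i), we can assign the unmarked nodes over $V_h$ to distinct nodes of $V_h$. The total load $\Lambda$ of the marked nodes over $V_h$ is at most the total capacity of the unassigned nodes, with equality if $V_h\subseteq V^=$.

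Represent the arcs at these marked nodes by consecutive subintervals of $[0,\Lambda]$, with lengths equal to their flows. Cut $[0,\Lambda]$ at the multiples of $b$, and assign the resulting segments to distinct unassigned nodes of $V_h$. The number of interior cut points is at most $\Lambda/b$, and so at most the number of marked nodes over $V_h$.

Do this for every type. View an arc of the forest with flow $x$ as the interval $[0,x]$, and subdivide it by the cut points that come from its two ends. Each part now has a node of $G$ assigned to either end. These two nodes are joined by an arc with the same costs as the original one, and we send the length of the part along it.

The result is a flow on $G$ with the same variable cost as the forest. Each cut point adds at most one fixed cost, and parts that land on the same arc only save fixed costs. The total cost is thus at most that of the forest plus $\bar q$ per marked node, and (ii) applies.
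\end{proof}

Disjoint copies of one instance with a positive gap show that linear growth in $t$ is necessary. We do not know whether the logarithm is. The unary expansion, on the other hand, is essential.

\begin{prp}\label{standard}
There are complete bipartite instances with $t=2$ and $\bar q=1$ for which convexifying every single-node relaxation of $\ip$ in the $(x,y)$-space leaves a gap of at least $n/8$.
\end{prp}
\begin{proof}
Take $3k$ suppliers of capacity $5$ and $5k$ customers of capacity $3$, with $p_e=-2$, $q_e=1$ and $V^==\emptyset$. An optimal integer flow saturates every node, since otherwise one more unit could be sent at a profit. Each component of its support then has at least three suppliers and five customers. So the support has at least $7k$ arcs, and $\OPT\geq-23k$.

Now let $x_e=1/k$ and $y_e=2/(5k)$ on every arc. At a supplier, this is the average of the solutions that send $3$ on one arc and $2$ on another. At a customer, the average of the solutions that use one full arc has $x_e=1/k$ and $y_e=1/(3k)$, and raising $y$ to $2/(5k)$ stays in the convex hull. The point costs $-24k$, and $n=8k$.
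\end{proof}

\subsection{Arbitrary capacities}

With capacity inequalities, the capacities need not repeat. We use the linear grouping of Fernandez de la Vega and Lueker \cite{FL}.

\begin{prp}\label{classes}
If $V^==\emptyset$ and the nodes fall into $t$ cost classes, then $\OPT-\LB=O(W\sqrt{tn\log n})$.
\end{prp}
\begin{proof}
Since $-nW\leq\LB\leq\OPT\leq 0$, we may assume $t\log n\leq n$. Let $g:=\lceil\sqrt{(n/t)\log n}\,\rceil$. Sort each class by nonincreasing capacity and divide it into consecutive groups of $g$ nodes, the last possibly smaller. Raise every capacity to the largest one in its group. The new instance has at most $n/g+t$ types, and its single-node bound is at most $\LB$.

In an optimal flow of the new instance, empty the arcs at the first group of each class. This raises the cost by at most $tgW$. Then move the flows of every other node to the node $g$ places earlier in its class, whose original capacity is large enough. We obtain a flow of the original instance, so Proposition~\ref{types} gives
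$$\OPT\leq\LB+15(n/g+t)W\log n+tgW.$$
The claim follows from the choice of $g$.
\end{proof}

\begin{prp}\label{geometric}
Fix $d\geq 1$ and Lipschitz functions $f\geq 0$ and $g$ on $[0,1]^d\times[0,1]^d$. Let $G$ be complete bipartite with $V^==\emptyset$, arbitrary capacities, and arbitrary node locations $u_i\in[0,1]^d$. Suppose that $q_{ij}=f(u_i,u_j)$ and $p_{ij}=g(u_i,u_j)/B$ for each supplier $i$ and customer $j$. Then
$$\OPT-\LB=O\big(n\,((\log n)/n)^{1/(d+2)}\big),$$
with a constant that depends only on $d$, $f$ and $g$.
\end{prp}
\begin{proof}
Both $\OPT$ and $\LB$ are attained, on $G$ or on a cover, by flows whose support is a forest. Per copy of $G$, such a flow uses fewer than $n$ arcs and carries at most $nB$ units. Rounding the locations to a grid of mesh $\eta$ therefore changes both values by $O(\eta n)$. The rounded instance has $O(\eta^{-d})$ cost classes and $W=O(1)$. Apply Proposition~\ref{classes} and take $\eta=((\log n)/n)^{1/(d+2)}$.
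\end{proof}

The instances of Proposition~\ref{standard} are of this form, with $f=1$ and $g=-10$. On this class, single-node convexification thus leaves a gap of $o(n)$ with the unary expansion, and can leave a gap of $\Omega(n)$ without it.

\subsection{Random fixed costs}

Our last result covers the instance generator of \cite{AV}, for each of its ratios of demand to supply.

\begin{prp}\label{random}
Let $G$ be complete bipartite, with any capacities and any set $V^=$ for which $\ip$ is feasible. Let $p=0$, and let the fixed costs be independent and uniform on $\{200,\ldots,800\}$. Then the expected value of $\OPT-\LB$ is $O(B^2+B\log n)$.
\end{prp}
\begin{proof}
Consider the instance in which all fixed costs are $200$. It has at most $4B$ types, and its single-node bound is at most $\LB$. By Proposition~\ref{types}, it has a flow of cost at most $\LB+O(B\log n)$. We may choose this flow independently of $q$, integer, and supported on a forest. The forest then has degrees at most $B$.

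Root its trees and embed them in $G$ from the roots down, preserving types. A root goes to any unused node of its type. Once a node has been placed, its children go to unused nodes of their types, along arcs of cost $200$ whenever possible. The arcs examined at this step have not been examined before.

Let $\rho:=1/601$. Suppose that a step places $j\leq B$ children of a type with $m\geq 2B/\rho$ unused nodes. By the Chernoff bound, fewer than $j$ of the $m$ arcs have cost $200$ with probability at most $e^{-\rho m/8}$. The expected number of dearer arcs used is thus at most $\sum_{h=m-j+1}^{m}e^{-\rho h/8}$. For one type, these bounds add up to at most $8/\rho$. The remaining steps place fewer than $2B/\rho$ nodes of that type. In expectation we use $O(B^2)$ dearer arcs, each at an extra cost of at most $600$.
\end{proof}

In the instances of \cite{AV}, half of the nodes are customers that must be served, so $\OPT\geq 100n$. The expected relative gap therefore tends to zero when $B=o(\sqrt n)$. The constants in our proof are too large to account for the gaps at the sizes tested there.

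\end{document}
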